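\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,graphicx}
\usepackage[ruled,vlined]{algorithm2e}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Near-Optimal Decentralized Learning\\ along Any Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of an average of smooth, strongly convex losses by a token that follows a Markov chain and evaluates one local gradient per iteration. Liu, Dwyer, and El Rouayheb added L\'evy jumps to the walk to prevent entrapment, and obtained sublinear convergence up to an error gap. We show that a different update along the same walk, or along any irreducible chain, converges linearly to the exact optimum. It needs $O((\thit+\tau\sqrt{\kappa})\log(1/\epsilon))$ iterations, where $\thit$ is the hitting time, $\kappa$ is the average condition number, and $\tau\le\thit$ is an explicit functional of the Green kernel of the chain. For every chain and every list of smoothness constants that are at least twice the strong convexity constant, we prove that no span method improves this rate by more than a logarithmic factor. On tori with $n$ nodes, dimension at least five, and equal smoothness constants, the rate is $n+\sqrt{n\kappa}$, as for independent sampling. Attaining this rate uses knowledge of the chain and a token with $n+2$ vectors. A second version carries three vectors, knows nothing about the chain, and needs $O(\thit\sqrt\kappa\log(1/\epsilon))$ iterations, which matches the worst-case lower bound of Even.
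\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, Markov sampling, acceleration, variance reduction, lower bounds
\end{IEEEkeywords}

\section{INTRODUCTION}
\IEEEPARstart{W}{hen} training data are spread over many devices and no server is available, a model can be trained by passing it from device to device. In \emph{random-walk learning}, a token moves on a network with node set $V$, $|V|=n$, and each node that receives it contributes one gradient of its own loss $f_v$. The task is to solve
\begin{equation}\label{obj}
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{v\in V}f_v(x).
\end{equation}

The token moves according to a transition matrix $P$. Three choices motivate this paper.
\begin{enumerate}
\item \textbf{Uniform sampling.} A Metropolis--Hastings chain visits all nodes equally often \cite{johansson}.
\item \textbf{Weighted sampling.} The chain visits $v$ with frequency proportional to the smoothness constant $L_v$ \cite{ayache}, following the centralized scheme of \cite{needell}.
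\item \textbf{Weighted sampling with jumps.} Liu, Dwyer, and El Rouayheb \cite{liu} observed that the weighted chain can be \emph{entrapped} near nodes with large $L_v$. Their Metropolis--Hastings with L\'evy Jumps (MHLJ) walk escapes by making a random jump with probability $p_J$.
\end{enumerate}

The main theorem of \cite{liu} bounds the mean squared error of weighted stochastic gradient descent (SGD) along the MHLJ walk by
\begin{multline}\label{source}
2(1-\gamma\mu)^T\norm{x^0-x^*}^2+\frac{\gamma\bar L\sigma_{\max}^2}{\eta\mu^2}\\
+\frac{\bar L^3p_J^2\norm{p-\pi}_{TV}^2\sigma_{\max}^2}{\mu^3L_{\min}^2}.
\end{multline}
Here $\gamma$ is the step size, $\mu$ is the strong convexity constant, $\bar L$ is the mean of the $L_v$, $\eta$ is the spectral gap, and $\sigma_{\max}=\max_v\norm{\nabla f_v(x^*)}$. The distributions $p$ and $\pi$ are the intended and the actual stationary distributions. The second term leads to a complexity of order $\epsilon^{-1}\log(1/\epsilon)$. The third is an error gap that no step size removes.

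We keep the walk and change the update. This removes both terms, and it lets us determine, up to a logarithm, the best linear rate that a given walk permits.

\subsection{Previous Work}
\textbf{Random-walk learning.}
Even \cite{even} analyzed SGD under Markov sampling. Beznosikov et al.\ \cite{beznosikov} gave accelerated methods, and Sarkar et al.\ \cite{sarkar} obtained high-probability bounds with optimal dependence on the mixing time. These bounds contain a noise term that decays sublinearly. Kuruzov et al.\ \cite{kuruzov} recently accelerated a token method for quasar-convex losses, letting the walk mix between updates.

\textbf{Variance reduction along a walk.}
Memory at the nodes can remove the noise term, as in the Walkman algorithm of Mao et al.\ \cite{mao}. Hendrikx \cite{hendrikx} obtained accelerated token algorithms on the complete graph and extended them to other graphs by waiting a mixing time between updates. Even \cite{even} and Powell and Lyu \cite{powell} gave nonconvex rates in terms of hitting times. Zhu et al.\ \cite{zhu} proved linear convergence of SAG and SAGA under Markov sampling, assuming strong convexity only of $f$. Their time scale is $L_{\max}/\mu$ times a bound on the delay between visits. Under independent sampling, the optimal time scale is $n+\sqrt{n\kappa}$ with $\kappa=\bar L/\mu$ \cite{lanzhou,katyusha}.

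\textbf{Lower bounds.}
The closest result to ours is the lower bound of Even \cite[Theorem~1]{even}, with time scale $\thit\sqrt\kappa$. Only the smoothness of $f$ is prescribed there, so the hard instance may place all curvature on two nodes. The algorithm of that paper matches its lower bounds only up to acceleration. Yeh and Chen \cite{yeh} extended these bounds to several tokens on the complete graph. We know of no earlier result that identifies the rate for a general chain with prescribed constants $L_v$.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Exact, accelerated convergence.} Theorem~\ref{thm:green} replaces \eqref{source} by a single exponentially decaying term with time scale $\thit+\tau\sqrt\kappa$. The chain may be nonreversible and may have any stationary distribution. The quantity $\tau$ can be polynomially smaller than $\thit$.
\item \textbf{A lower bound for every walk.} Theorem~\ref{thm:lower} shows that this time scale is optimal up to a logarithm, separately for each chain and each list of constants $L_v\ge2\mu$.
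\item \textbf{A fully local version.} Theorem~\ref{thm:local} attains $\thit\sqrt\kappa$ with messages of size $O(d)$ and no knowledge of $P$.
\item \textbf{Consequences for sparse networks.} We compute the rate on all tori. We also give a ring on which no span method overcomes entrapment, while jumps do.
\end{itemize}

\subsection{Organization}
Section~II fixes the setting, and Section~III defines $\tau$. Section~IV states the algorithm and the theorems. Section~V applies them to specific networks. All proofs are in Section~VI.

\section{Problem Setting}
\subsection{Network and Random Walk}
The network is a connected graph on $n\ge2$ nodes with a self-loop at each node. The token visits $v_0,v_1,\dots$, a Markov chain with transition matrix $P$ and stationary distribution $\pi$. Let $h(v,u)$ be the expected time to reach $u$ from $v$, with $h(u,u)=0$, and let
\[
\thit=\max_{v,u}\E\big[\min\{t\ge1:v_t=u\}\mid v_0=v\big].
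\]
This maximum includes the mean return times $1/\pi_u$.

\subsection{Data Heterogeneity \& Weighted Sampling}
We write
\[
\bar L=\frac1n\sum_vL_v,\qquad \kappa=\frac{\bar L}{\mu},\qquad p_v=\frac{L_v}{n\bar L}.
\]
The weighted chain $P_{IS}$ moves from $v$ to a neighbor $u\ne v$ with probability $\min\{1/\deg(v),L_u/(L_v\deg(u))\}$, and otherwise stays at $v$. Its stationary distribution is $p$. The MHLJ chain follows $P_{IS}$ with probability $1-p_J$. With probability $p_J$, it makes a number of simple random walk moves that is geometric with parameter $p_d$, truncated at $r$. As in \cite{liu}, a whole jump counts as one transition.

\subsection{Assumptions}
\textit{Assumption 1.} Each $\nabla f_v$ is $L_v$-Lipschitz.

\textit{Assumption 2.} Each $f_v$ is $\mu$-strongly convex.

\textit{Assumption 3.} $P$ is irreducible.

These are a subset of the assumptions of \cite{liu}. After a translation, the initial model is $x^0=0$. We denote the minimizer of \eqref{obj} by $x^*$ and set $\sigma_0^2=\frac1n\sum_v\norm{\nabla f_v(x^0)}^2$.

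Our lower bound uses the oracle model of \cite{even}.
\begin{definition}
Let $\mathcal M_0=\{0\}$, and let $\mathcal M_{t+1}$ be the linear span of $\mathcal M_t\cup\nabla f_{v_t}(\mathcal M_t)$. A \emph{span method} is any method whose output after $T$ iterations lies in $\mathcal M_T$.
\end{definition}
A span method may know $P$, use randomness, and have unlimited memory. The algorithm of \cite{liu} and both of ours are span methods.

\section{Measuring Entrapment}
Let $Z=(I-P+\one\pi)^{-1}-\one\pi$, with $\pi$ a row vector. The \emph{Green kernel} is $\Gamma(v,u)=Z(v,u)/\pi_u$. We use the standard identities \cite[Ch.~2]{aldous}
\begin{gather}
(I-P)Z=Z(I-P)=I-\one\pi,\quad Z\one=0,\quad \pi Z=0,\label{poisson}\\
h(v,u)=\Gamma(u,u)-\Gamma(v,u).\label{hit}
\end{gather}
They give $\Gamma(v,u)=\sum_{v'}\pi_{v'}h(v',u)-h(v,u)$. So $\Gamma(v,u)$ is the time saved in reaching $u$ by starting at $v$ instead of at a stationary node, and $|\Gamma|\le\thit$.

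\begin{definition}
The \emph{entrapment time} of $P$ and $(L_v)$ is
\[
\tau=\max_{v\in V}\max\Big\{\sqrt{\Var_{u\sim p}\Gamma(v,u)},\ \frac{p_v}{\pi_v}\Big\}.
\]
We set $\Theta=\thit+\tau\sqrt\kappa$.
\end{definition}

The first entry is large when, from some position, the token reaches one substantial share of the curvature much sooner than another. The second is large when an important node is rarely visited. Always $1\le\tau\le\thit$.

For any two nodes, \eqref{hit} gives
\begin{multline}\label{commute}
[\Gamma(u,u)-\Gamma(u,u')]+[\Gamma(u',u')-\Gamma(u',u)]\\=h(u,u')+h(u',u).
\end{multline}
Hence two important nodes with a long commute time force $\tau$ to be large.

\section{Main Results}
\subsection{Removing the Error Gap}
Put $\ell_u=L_u/n$ and $\phi_u(x)=\frac1n\big(f_u(x)-\frac\mu2\norm x^2\big)$. Then $\phi_u$ is convex, $\sum_u\ell_u=\bar L$, and $f=\frac\mu2\norm\cdot^2+\sum_u\phi_u$.

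Algorithm~\ref{alg} keeps a quadratic majorant of each $\phi_u$, with linear coefficient $b_u$, and a point $w_u$ at which that majorant is evaluated. It is driven by positive weights $A$ and $\bA=(A_u)_{u\in V}$, through the function
\[
N(A,\bA)=\mu A-\sum_u\ell_u\frac{(A-A_u)^2}{A_u}.
\]

\begin{algorithm}[t]
\caption{Accelerated Random-Walk Learning}\label{alg}
\DontPrintSemicolon
\KwIn{$\mu$, $(L_u)$, $v_0$, $T$, and a weight rule.}
$x\gets0$; \ $w_u\gets0$, $b_u\gets0$ for all $u$\;
\For{$t=0,1,\dots,T-1$}{
$v=v_t$; the rule supplies $A$, $\bA$, and $a,c\ge0$\;
$A^+=A+a$; \ $A_u^+=A_u+c\,\one\{u=v\}$\;
\tcc{Node update}
$z=(A_vw_v+cx)/A_v^+$; \ $g=\nabla\phi_v(z)$\;
$\zeta=(A-A_v)(g-b_v-\ell_vw_v)$\;
$w_v\gets z$; \ $b_v\gets g-\ell_vz$\;
\tcc{Model update}
$k_u=A/A_u^+-1$; \ $\nu=N(A,\bA^+)$\;
$\displaystyle\Delta=-\frac{\zeta+a\big(\mu x+\sum_u(b_u+\ell_uw_u)\big)}{\nu+a\big(\mu-\sum_u\ell_uk_u\big)}$\;
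$x\gets x+\Delta$; \ $w_u\gets w_u-k_u\Delta$ for all $u$\;
\tcc{Transition}
$v_{t+1}\sim P(v,\cdot)$\;
}
\Return{$x^T=x$}
\end{algorithm}

\textit{Green weights.} Let $\rho=1/(4\Theta)$. At node $v$, use
\begin{equation}\label{green}
\begin{aligned}
A_u&=1-\rho\Gamma(v,u),& A&=\textstyle\sum_up_uA_u,\\
c&=\rho/\pi_v,& a&=p_vc.
\end{aligned}
\end{equation}

\begin{thm}[Convergence along any walk]\label{thm:green}
Under Assumptions 1--3, for every $v_0$ and $T\ge1$, Algorithm~\ref{alg} with Green weights satisfies
\[
\E\norm{x^T-x^*}^2\le\frac{5\sigma_0^2}{\mu^2}\exp\Big(-\frac{T}{7(\thit+\tau\sqrt\kappa)}\Big).
\]
\end{thm}

To compare with \eqref{source}, we restate this with a spectral gap. Let $\eta$ be the smallest nonzero singular value of $I-P$ on $L^2(\pi)$. For reversible $P$, this is the usual gap $1-\lambda_2$.

\begin{coro}\label{cor:gap}
In the setting of Theorem~\ref{thm:green}, $\E\norm{x^T-x^*}^2\le\epsilon$ whenever $T\ge7\Theta\ln\frac{5\sigma_0^2}{\mu^2\epsilon}$. With $K=\max_vp_v/\pi_v$,
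\[
\Theta\le\frac2\eta\bigg(\frac1{\pi_{\min}}+\sqrt{\frac{K\kappa}{\pi_{\min}}}\bigg).
\]
\end{coro}

The mismatch between $\pi$ and $p$, which causes the error gap in \eqref{source}, now affects only the speed.

\subsection{Optimality of the Rate}
Let $\Lambda=1+\ln(n\bar L/L_{\min})=1+\ln(1/p_{\min})$.

\begin{thm}[Lower bound for every walk]\label{thm:lower}
Fix an irreducible $P$, constants $L_v\ge2\mu$, and an integer $T\ge\thit$. Let $v_0\sim\pi$. There are quadratic losses on $\mathbb R^{2T}$ satisfying Assumptions 1--2, with $0<\sigma_0\le\sqrt n\,\bar L\norm{x^0-x^*}$, on which every span method has
\[
\E\norm{x^T-x^*}^2\ge\tfrac12e^{-32T/\Theta'}\norm{x^0-x^*}^2,
\]
where
\[
\Theta'=\max\Big\{\frac{\thit}{\Lambda},\ \frac{\tau\sqrt\kappa}{\sqrt\Lambda}\Big\}\ge\frac{\Theta}{2\Lambda}.
\]
\end{thm}

The bound on $\sigma_0$ makes the prefactors in the two theorems comparable uniformly in $T$. So the time scale $\Theta$ is optimal up to a factor $O(\Lambda)$, and up to $O(\sqrt\Lambda)$ once $\tau\sqrt\kappa\ge\thit$.

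\subsection{Using Only Local Information}
Green weights must be computed from $P$, and the token must carry $x$, $\sum_ub_u$, and all $n$ points $w_u$. The next rule avoids both costs.

\textit{Local weights.} Start from $A=A_u=1$. At node $v$, take $c=A-A_v$. Let $A^+$ be the larger root of the quadratic equation
\begin{equation}\label{local}
N(A^+,\bA^+)=\mu A^+/2,
\end{equation}
and put $a=A^+-A$. The next iteration starts from the weights $(A^+,\bA^+)$.

\begin{thm}[Local version]\label{thm:local}
Under Assumptions 1--3, for every $v_0$ and $T\ge1$, Algorithm~\ref{alg} with local weights satisfies
\[
\E\norm{x^T-x^*}^2\le\frac{5\sigma_0^2}{\mu^2}\exp\Big(-\frac{T}{102\,\thit\sqrt\kappa}\Big).
\]
It can be run with a token of three vectors and three scalars, and with one vector and one scalar stored at each node. The only global constants it uses are $n$, $\mu$, and $\bar L$.
\end{thm}

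This attains the time scale of Even's lower bound \cite{even}, with no logarithmic loss.

\subsection{Further Discussion}
\begin{remark}[Origin of the ideas]
Stored majorants come from MISO \cite{mairal}. The averaged query point $z$ and the correction $\zeta$ follow the gradient extrapolation method of Lan and Zhou \cite{rgem}. Correcting a Lyapunov function with the Poisson equation is classical \cite{bmp}, and step sizes that adapt to observed delays appear in \cite{even,powell}. The new step is the displacement $w_u\gets w_u-k_u\Delta$. It cancels exactly the effect of a model update on the correction term, so that only a second moment of $\Gamma$ has to be controlled.
\end{remark}

\begin{remark}[Scope]
Our bounds count iterations, each with one gradient and one transition. They concern a new update rule, not SGD, which can remain faster at low accuracy or when $\sigma_{\max}=0$. We do not know whether the time scale $\Theta$ is attainable on every graph with messages of size $O(d)$, or whether the logarithmic gap can be closed.
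\end{remark}

\section{Results on Sparse Networks}
The comparisons in this section are analytical.

\subsection{Baseline Algorithms}
There are two direct ways to run an accelerated method on a walk. \emph{Covering} collects a full gradient by visiting every node and then takes a Nesterov step. Its time scale is $\sqrt\kappa$ times the cover time. \emph{Thinning} lets the walk mix between updates, as in \cite{hendrikx}. We credit it with the optimal independent-sampling rate and with only $1/\eta$ transitions per update.

\subsection{Rings and Tori}
\begin{coro}\label{cor:tori}
Let all $L_v$ be equal, and let $P$ be symmetric and vertex-transitive, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. Then
\[
\tau^2=\max\Big\{1,\ \sum_{j\ge2}(1-\lambda_j)^{-2}\Big\}.
\]
On the torus $\mathbb Z_m^D$ with $D$ fixed and $n=m^D$, the order of $\Theta$ is given in Table~\ref{tab}. This holds for the simple random walk and for MHLJ with fixed $p_J<1$, $p_d$, and $r$.
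\end{coro}

\begin{table}[t]
\centering
\resizebox{\linewidth}{!}{\begin{tabular}{|c|c|c|c|}
\hline
$D$ & Covering & Thinning & Theorem~\ref{thm:green}\\ \hline
$1$ & $n^2\sqrt\kappa$ & $n^2(n+\sqrt{n\kappa})$ & $n^2\sqrt\kappa$\\
$2$ & $n\sqrt\kappa\log^2n$ & $n(n+\sqrt{n\kappa})$ & $n\log n+n\sqrt\kappa$\\
$3$ & $n\sqrt\kappa\log n$ & $n^{2/3}(n+\sqrt{n\kappa})$ & $n+n^{2/3}\sqrt\kappa$\\
$4$ & $n\sqrt\kappa\log n$ & $n^{1/2}(n+\sqrt{n\kappa})$ & $n+\sqrt{n\kappa\log n}$\\
$\ge5$ & $n\sqrt\kappa\log n$ & $n^{2/D}(n+\sqrt{n\kappa})$ & $n+\sqrt{n\kappa}$\\ \hline
\end{tabular}}
\caption{Time scales on the $D$-dimensional torus. Cover times and spectral gaps are standard \cite{levin}.}\label{tab}
\end{table}

For $D\ge3$ and $\kappa\ge n$, Theorem~\ref{thm:green} improves on both baselines, and on $\thit\sqrt\kappa$, by a power of $n$. For $D\ge5$, the walk is as efficient as independent sampling, although its spectral gap tends to zero. The square root of the spectral sum above also has a known meaning. Peres et al.\ \cite{peres} showed that, for lazy transitive reversible chains, it is the order of the time at which two independent trajectories first intersect.

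\subsection{Entrapment on the Ring}
\begin{coro}\label{cor:ring}
Take a ring with $n\ge4$ even. Let two antipodal nodes have $L_v=HL$ and the others have $L_v=L$, where $H\ge n$ and $L\ge2\mu$. Then $\tau\ge nH/4$ for $P_{IS}$. For MHLJ with $p_J,p_d>0$, we have $\thit=O(n^2)$, with a constant depending only on $p_J$, $p_d$, and $r$.
\end{coro}

By Theorem~\ref{thm:lower}, every span method along $P_{IS}$ has worst-case time scale $\Omega(nH\sqrt{\kappa/\log H})$ on this ring. Along the MHLJ walk, Theorem~\ref{thm:local} gives $O(n^2\sqrt\kappa)$. For large $H$, the slowdown identified in \cite{liu} is therefore a property of the walk itself, and jumps remove it.

\section{Proofs}
The upper bounds rest on a deterministic inequality for one iteration. The walk enters only afterwards, through the weights. The lower bound rests on a count of passages between level sets of $\Gamma$.

\subsection{Intermediate Lemmas}
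Assumption 1 gives
\begin{multline}\label{smooth}
\phi_u(w)\le\phi_u(z)+\ip{\nabla\phi_u(z),w-z}\\+\tfrac12(\ell_u-\mu/n)\norm{w-z}^2.
\end{multline}
We attach a quadratic $Q_u$ to each node. Initially,
\[
Q_u(w)=\phi_u(0)+\tfrac{n}{2\mu}\norm{\nabla\phi_u(0)}^2+\tfrac{\ell_u}2\norm w^2.
\]
A node update at $v$ replaces $Q_v$ by
\[
Q_v(w)=\phi_v(z)+\ip{g,w-z}+\tfrac{\ell_v}2\norm{w-z}^2.
\]
By \eqref{smooth}, and by Young's inequality for the initial choice, we always have $Q_u\ge\phi_u$. Also $\nabla Q_u(w)=b_u+\ell_uw$ at all times.

Let $y_u^*=\nabla\phi_u(x^*)$, so that $\mu x^*+\sum_uy_u^*=0$. Define
\begin{gather*}
\xi=x-x^*,\qquad y_u=b_u+\ell_uw_u,\qquad e_u=y_u-y_u^*,\\
E_u=Q_u(w_u)-\phi_u(x^*)-\ip{y_u^*,w_u-x^*}.
\end{gather*}
The Lyapunov function is
\[
\Psi(A,\bA)=\frac{\mu A}2\norm\xi^2+\sum_u\big[A_uE_u+(A-A_u)\ip{\xi,e_u}\big].
\]
It is linear in the weights. When all weights equal $1$, it reduces to $\Phi=\frac\mu2\norm\xi^2+\sum_uE_u$.

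\begin{lem}\label{lem:basic}
For all $u$ and $z$, with $g=\nabla\phi_u(z)$,
\begin{equation}\label{interp}
Q_u(w_u)\ge\phi_u(z)+\ip{g,w_u-z}+\frac{\norm{y_u-g}^2}{2\ell_u}.
\end{equation}
Consequently, for positive weights,
\begin{equation}\label{coercive}
E_u\ge\frac{\norm{e_u}^2}{2\ell_u},\qquad \Psi(A,\bA)\ge\tfrac12N(A,\bA)\norm\xi^2.
\end{equation}
The initial value of $\Phi$ satisfies $\Phi_0\le\sigma_0^2/\mu$.
\end{lem}
\begin{proof}
Convexity gives $Q_u(w)\ge\phi_u(z)+\ip{g,w-z}$ for all $w$. Taking $w=w_u-(y_u-g)/\ell_u$ proves \eqref{interp}. The case $z=x^*$ is the bound on $E_u$. Minimizing over $e_u$ then gives
\[
A_uE_u+(A-A_u)\ip{\xi,e_u}\ge-\frac{\ell_u(A-A_u)^2}{2A_u}\norm\xi^2,
\]
and summing proves \eqref{coercive}. Finally, $\sum_uy_u^*=-\mu x^*$ gives $\Phi_0=f(0)-f(x^*)+\sigma_0^2/(2\mu)$. By strong convexity, $f(0)-f(x^*)\le\norm{\nabla f(0)}^2/(2\mu)\le\sigma_0^2/(2\mu)$.
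\end{proof}

The next lemma is the main step. A superscript $+$ on a state variable, or on $\Psi$, refers to the state at the end of the iteration.

\begin{lem}\label{lem:step}
Consider an iteration at $v$ with positive weights and $a,c\ge0$. Suppose that $\nu=N(A,\bA^+)$ satisfies
\begin{equation}\label{cond}
\nu>0,\quad \nu\ge\frac{\ell_v(A-A_v)^2}{A_v},\quad N(A^+,\bA^+)\ge0.
\end{equation}
Then $\Delta$ is well defined, and $\Psi^+(A^+,\bA^+)\le\Psi(A,\bA)$.
\end{lem}
\begin{proof}
Expanding $N(A+a,\bA^+)$ shows that twice the denominator of $\Delta$ equals
\[
\nu+N(A^+,\bA^+)+a\mu+a^2\sum_u\ell_u/A_u^+>0.
\]

\emph{Step 1: the node update.} Primes denote the state after this update. Thus $e_v'=g-y_v^*$ and $E_v'=\phi_v(z)-\phi_v(x^*)-\ip{y_v^*,z-x^*}$. Inequality \eqref{interp} and convexity give, respectively,
\begin{align*}
E_v'&\le E_v+\ip{e_v',z-w_v}-\frac{\norm{g-y_v}^2}{2\ell_v},\\
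E_v'&\le\ip{e_v',z-x^*}.
\end{align*}
Multiply these by $A_v$ and $c$, and add. We have $A_v(z-w_v)+c(z-x^*)=c\xi$. Also $\zeta=(A-A_v)(g-y_v)$, so \eqref{cond} gives $\norm\zeta^2/\nu\le A_v\norm{g-y_v}^2/\ell_v$. Hence
\[
A_v^+E_v'\le A_vE_v+c\ip{\xi,e_v'}-\frac{\norm\zeta^2}{2\nu}.
\]
Add $(A-A_v^+)\ip{\xi,e_v'}$ to both sides. The other nodes are unchanged, so
\begin{equation}\label{s1}
\Psi'(A,\bA^+)\le\Psi(A,\bA)+\ip{\xi,\zeta}-\frac{\norm\zeta^2}{2\nu}.
\end{equation}

\emph{Step 2: the model update.} We have $\xi^+=\xi+\Delta$. Since $Q_u$ is quadratic,
\begin{align*}
e_u^+&=e_u'-\ell_uk_u\Delta,\\
E_u^+&=E_u'-k_u\ip{e_u',\Delta}+\tfrac12\ell_uk_u^2\norm\Delta^2.
\end{align*}
With weights $(A,\bA^+)$, node $u$ contributes $A_u^+[E_u+k_u\ip{\xi,e_u}]$ to $\Psi$. In the change of this expression, the terms containing $e_u'$ cancel. What remains is $-A_u^+\ell_uk_u^2\big(\ip{\xi,\Delta}+\frac12\norm\Delta^2\big)$. Since $\nu=\mu A-\sum_uA_u^+\ell_uk_u^2$,
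\begin{equation}\label{s2}
\Psi^+(A,\bA^+)=\Psi'(A,\bA^+)+\nu\ip{\xi^+,\Delta}-\frac\nu2\norm\Delta^2.
\end{equation}

\emph{Step 3: raising $A$.} Put $R=\mu x^++\sum_uy_u^+$, which equals $\mu\xi^++\sum_ue_u^+$. Then
\begin{equation}\label{s3}
\Psi^+(A^+,\bA^+)=\Psi^+(A,\bA^+)+a\ip{\xi^+,R}-\frac{a\mu}2\norm{\xi^+}^2.
\end{equation}
Moreover, $R=\mu x+\sum_uy_u'+(\mu-\sum_u\ell_uk_u)\Delta$. The definition of $\Delta$ therefore says that $\zeta+\nu\Delta+aR=0$. Add \eqref{s1}--\eqref{s3} and write $\xi=\xi^+-\Delta$. The terms linear in $\xi^+$ vanish, and
\[
\Psi^+(A^+,\bA^+)-\Psi(A,\bA)\le-\frac{\norm{\zeta+\nu\Delta}^2}{2\nu}\le0.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:cross}
Let $v\in V$ and $\delta>0$. Let $S_0,S_1$ be nonempty sets with $\Gamma(v,u)-\Gamma(v,u')\ge\delta$ for all $u\in S_0$ and $u'\in S_1$. Let $U_T$ be the largest $j$ for which there are times $0\le s_1<t_1<\dots<s_j<t_j<T$ with $v_{s_i}\in S_0$ and $v_{t_i}\in S_1$. If $v_0\sim\pi$, then $\E U_T\le T/\delta$.
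\end{lem}
\begin{proof}
Let $(Y_t)$ be the stationary reversed chain, with matrix $P^*(u,u')=\pi_{u'}P(u',u)/\pi_u$. Then $U_T$ has the law of the number of passages of $Y_0,\dots,Y_{T-1}$ from $S_1$ to $S_0$. For $\psi=\Gamma(v,\cdot)$, \eqref{poisson} gives
\begin{equation}\label{reverse}
(P^*\psi)(u)=\psi(u)+1-\one\{u=v\}/\pi_v.
\end{equation}
So $\psi(Y_t)-t$ is a supermartingale. By optional stopping, $Y$ needs expected time at least $\delta$ to reach $S_0$ from any point of $S_1$.

Let $\sigma_1<\sigma_1'<\sigma_2<\cdots$ be the successive alternating hitting times of $S_1$ and $S_0$ by $Y$. The intervals $[\sigma_i,\sigma_i']$ with $\sigma_i<T$ are disjoint, and they end no later than the first visit to $S_0$ at or after time $T$. The strong Markov property gives
\[
\delta\,\E U_T\le\E\sum_i\one\{\sigma_i<T\}(\sigma_i'-\sigma_i)\le T+C,
\]
where $C$ is the largest expected hitting time of $S_0$ under $P^*$. Passages in disjoint time blocks can be concatenated, so stationarity gives $j\,\E U_T\le\E U_{jT}\le(jT+C)/\delta$. Divide by $j$ and let $j\to\infty$.
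\end{proof}

\subsection{Proof of Theorem~\ref{thm:green}}
\begin{proof}
Since $\rho|\Gamma|\le1/4$, the weights $A$ and $A_u$ in \eqref{green} lie in $[3/4,5/4]$. Since $\ell_u=\bar Lp_u$ and $\bar L\rho^2\tau^2\le\mu/16$, at every node we have
\begin{equation}\label{small}
\sum_u\ell_u(A-A_u)^2\le\frac\mu{16},\qquad \bar La^2\le\frac\mu{16}.
\end{equation}
Thus $N(A,\bA)\ge\frac34\mu-\frac1{12}\mu=\frac23\mu$. By Cauchy--Schwarz, \eqref{coercive}, and \eqref{small},
\[
\sum_u(A-A_u)\ip{\xi,e_u}\le\frac{\sqrt\mu}4\norm\xi\Big(2\sum_uE_u\Big)^{1/2}\le\frac\Phi4.
\]
Therefore
\begin{equation}\label{sandwich}
\tfrac\mu3\norm\xi^2\le\Psi(A,\bA)\le\tfrac32\Phi.
\end{equation}

Let $\E_t$ denote expectation given $v_0,\dots,v_t$, let $v=v_t$, and let $\hat A,\hat A_u$ be the weights \eqref{green} at $v_{t+1}$. By \eqref{poisson},
\[
\E_t\Gamma(v_{t+1},u)=\Gamma(v,u)+1-\one\{u=v\}/\pi_v.
\]
Together with $A^+=\sum_up_uA_u^+$, this gives
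\begin{equation}\label{drift}
\E_t\hat A_u=A_u^+-\rho,\qquad \E_t\hat A=A^+-\rho.
\end{equation}

We now check \eqref{cond}. By \eqref{drift}, Jensen's inequality, and \eqref{small} at $v_{t+1}$, we have $\sum_u\ell_u(A^+-A_u^+)^2\le\mu/16$. As $A^+,A_u^+\ge3/4$, it follows that $N(A^+,\bA^+)\ge\frac23\mu$. Since $\sum_u\ell_u(A^+-A_u^+)=0$,
\[
\sum_u\ell_u(A-A_u^+)^2=\sum_u\ell_u(A^+-A_u^+)^2+\bar La^2\le\frac\mu8.
\]
Hence $\nu\ge\frac34\mu-\frac16\mu=\frac7{12}\mu$, while $\ell_v(A-A_v)^2/A_v\le\mu/12$. So Lemma~\ref{lem:step} applies.

Let $\Psi_t$ and $\Phi_t$ be the values at the start of iteration $t$, with the weights at $v_t$. The state at the end of iteration $t$ is determined by $v_0,\dots,v_t$. Linearity in the weights, \eqref{drift}, and Lemma~\ref{lem:step} give
\[
\E_t\Psi_{t+1}=\Psi^+(A^+,\bA^+)-\rho\Phi_{t+1}\le\Psi_t-\rho\Phi_{t+1}.
\]
By \eqref{sandwich}, $(1+\frac23\rho)\E\Psi_{t+1}\le\E\Psi_t$. Using \eqref{sandwich} again and $\Phi_0\le\sigma_0^2/\mu$,
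\[
\E\norm{x^T-x^*}^2\le\frac{9\sigma_0^2}{2\mu^2}\Big(1+\frac1{6\Theta}\Big)^{-T}.
\]
Finally, $\ln(1+\frac1{6\Theta})\ge\frac1{6\Theta+1}\ge\frac1{7\Theta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We use Nesterov's chain quadratic \cite{nesterov} in the finite-dimensional form of \cite{lanzhou}, and split it between two sets of nodes as in \cite{arjevani,scaman,even}. What is new is the choice of these sets from the level sets of $\Gamma$.

\begin{proof}
\emph{The instance.} Fix nonempty sets $S_0,S_1\subseteq V$, to be chosen below. Put $\beta=\min\{p(S_0),p(S_1)\}$ and $\omega=\beta\bar L/8$. Define $\theta>0$ by $2\cosh\theta=2+\mu/\omega$, and let $q=e^{-\theta}$. Since $\beta\kappa\ge L_{\min}/(n\mu)\ge2/n$ and $\Lambda\ge1+\ln n$,
\begin{equation}\label{theta}
\theta\le\sqrt{8/(\beta\kappa)},\qquad \theta\le\ln(2+4n)\le2\Lambda.
\end{equation}
Let $d=2T$, and define
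\begin{gather*}
J_0(x)=\tfrac12(1-x_1)^2,\qquad J_d(x)=\tfrac12(1-q)x_d^2,\\
J_i(x)=\tfrac12(x_i-x_{i+1})^2\quad(1\le i<d).
\end{gather*}
Let $F_0$ and $F_1$ be the sums of the $J_i$ over even and odd $i$. Each is convex and $2$-smooth, because its terms involve disjoint coordinates. Set
\[
f_u(x)=\frac\mu2\norm x^2+\frac{\beta L_u}8\sum_{j=0,1}\frac{\one\{u\in S_j\}}{p(S_j)}F_j(x).
\]
This function is $\mu$-strongly convex, with smoothness constant at most $\mu+L_u/2\le L_u$. The average is $f=\frac\mu2\norm\cdot^2+\omega(F_0+F_1)$. Its optimality conditions are
\[
\mu x_i+\omega(2x_i-x_{i-1}-x_{i+1})=0,\qquad 1\le i\le d,
\]
with the conventions $x_0=1$ and $x_{d+1}=qx_d$. Hence $x_i^*=q^i$. We have $\sum_u\norm{\nabla f_u(0)}=n\omega$ and $\norm{x^*}\ge q\ge\omega/(2\omega+\mu)\ge\omega/\bar L$. So $0<\sigma_0\le\sqrt n\,\omega\le\sqrt n\,\bar L\norm{x^*}$.

\emph{Progress of a span method.} Let $M_0=0$. Let $M_{t+1}=M_t+1$ if $v_t\in S_{M_t\bmod2}$, and $M_{t+1}=M_t$ otherwise. At a point supported on the first $M$ coordinates, only $\nabla J_M$ can have a nonzero coordinate beyond them, namely coordinate $M+1$. By induction, $\mathcal M_t$ is supported on the first $M_t$ coordinates. Since $M_T\le d/2$,
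\[
\norm{x^T-x^*}^2\ge\sum_{i=M_T+1}^dq^{2i}\ge\tfrac12q^{2M_T}\norm{x^*}^2.
\]
By Jensen's inequality, it suffices to choose the sets so that $2\theta\,\E M_T\le32T/\Theta'$.

If the sets satisfy the hypothesis of Lemma~\ref{lem:cross}, then $M_T\le2U_T+1$ and $\delta\le2\thit\le2T$. In that case,
\begin{equation}\label{progress}
2\theta\,\E M_T\le8\theta T/\delta.
\end{equation}
We distinguish three cases, according to the term that attains $\Theta'$.

\emph{Case 1: $\Theta'=\thit/\Lambda$.} A mean return time is at most the commute time to any other node. So some $u\ne u'$ satisfy $h(u,u')+h(u',u)\ge\thit$. By \eqref{commute}, after exchanging them if necessary, $\Gamma(u,u)-\Gamma(u,u')\ge\thit/2$. Take $S_0=\{u\}$, $S_1=\{u'\}$, and $\delta=\thit/2$. By \eqref{theta}, the right side of \eqref{progress} is at most $32\Lambda T/\thit$.

\emph{Case 2: $\Theta'=\tau\sqrt{\kappa/\Lambda}$, and $\tau^2=\Var_p\psi$ for some $\psi=\Gamma(v,\cdot)$.} Let $m$ be a median of $\psi$ under $p$. Then $\sum_up_u(\psi(u)-m)^2\ge\tau^2$, so one of the sets $\{\psi>m\}$ and $\{\psi<m\}$ contributes at least $\tau^2/2$. List its nodes as $u_1,u_2,\dots$ in decreasing order of $\delta_i=|\psi(u_i)-m|$. Put $\beta_i=p_{u_1}+\dots+p_{u_i}\le1/2$. Comparison with an integral gives $\sum_ip_{u_i}/\beta_i\le1+\ln(1/\beta_1)\le\Lambda$. Therefore
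\[
\frac{\tau^2}2\le\sum_i\frac{p_{u_i}}{\beta_i}\,\beta_i\delta_i^2\le\Lambda\max_i\beta_i\delta_i^2.
\]
Choose a maximizing $i$. One of our sets is $\{u_1,\dots,u_i\}$. The other is the opposite half, $\{\psi\le m\}$ or $\{\psi\ge m\}$, which has mass at least $1/2$. Let $S_0$ be the set on which $\psi$ is larger. Then $\beta=\beta_i$, and Lemma~\ref{lem:cross} applies with $\delta=\delta_i$. By \eqref{theta},
\[
\frac{8\theta T}\delta\le8T\sqrt{\frac8{\kappa\beta_i\delta_i^2}}\le\frac{32\sqrt\Lambda\,T}{\tau\sqrt\kappa}.
\]

\emph{Case 3: $\Theta'=\tau\sqrt{\kappa/\Lambda}$, and $\tau=p_v/\pi_v$ for some $v$.} Take $S_0=S_1=\{v\}$. Then $\beta=p_v$ and $\E M_T=\pi_vT$. Since $\sqrt{p_v}\ge p_v$, \eqref{theta} gives $2\theta\,\E M_T\le6T/(\tau\sqrt\kappa)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
\begin{proof}
\emph{Descent.} We claim that every iteration starts with $1\le A_u\le A$ and $N(A,\bA)\ge\mu A/2$. This is true initially. If it is true at some iteration, then $c\ge0$, and $A_v^+=A$ gives
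\[
\nu=N(A,\bA)+\frac{\ell_v(A-A_v)^2}{A_v}\ge\frac{\mu A}2.
\]
The strictly concave quadratic $B\mapsto N(B,\bA^+)-\mu B/2$ is thus nonnegative at $B=A$. So its larger root $A^+$ exists and is at least $A$. This proves the claim for the next iteration, and it also proves \eqref{cond}.

Let $A^{(t)}$ be the value of $A$ at the start of iteration $t$. Lemmas~\ref{lem:basic} and~\ref{lem:step} give, on every trajectory,
\begin{equation}\label{pathwise}
\norm{x^T-x^*}^2\le\frac{4\Phi_0}{\mu A^{(T)}}\le\frac{4\sigma_0^2}{\mu^2A^{(T)}}.
\end{equation}

\emph{Growth of $A$.} Put $\alpha_u=\frac12\ln(A/A_u)\ge0$ and $s=(8\kappa)^{-1/2}<0.36$. We have $(A-A_u)^2/(AA_u)=4\sinh^2\alpha_u$. So \eqref{local} says that, at the start of every iteration $t\ge1$,
\begin{equation}\label{sphere}
\sum_up_u\sinh^2\alpha_u=s^2.
\end{equation}
Fix $t\ge1$ and condition on $v_0,\dots,v_{t-1}$, which determine the current $\alpha_u$. Let $W=\lceil8\thit\rceil\le9\thit$, and let $S$ be the set of nodes absent from $v_t,\dots,v_{t+W-1}$. By Markov's inequality, each node lies in $S$ with probability at most $1/8$. A second application shows that, with probability at least $1/2$,
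\begin{equation}\label{good}
\sum_{u\in S}p_u\sinh^2\alpha_u\le s^2/4.
\end{equation}
Let $\delta=\frac12\ln(A^{(t+W)}/A^{(t)})\ge0$, and let $\alpha_u'$ be the values at time $t+W$. Then $\alpha_u'=\alpha_u+\delta$ on $S$, and $\alpha_u'\le\delta$ off $S$. The identity $\sinh(\alpha+\delta)=e^\delta\sinh\alpha+e^{-\alpha}\sinh\delta$ gives
\[
\sinh\alpha_u'\le e^\delta\,\one\{u\in S\}\sinh\alpha_u+\sinh\delta.
\]
Take norms in $L^2(p)$ and use \eqref{sphere} at time $t+W$. On the event \eqref{good}, we obtain $s\le e^\delta s/2+\sinh\delta$. If $\delta\le s/3<0.12$, the right side would be at most $0.57s+0.34s<s$. So $\delta>s/3$ on this event, and the conditional expectation of $A^{(t)}/A^{(t+W)}$ is at most
\[
\tfrac12\big(1+e^{-2s/3}\big)\le1-\tfrac s3\big(1-\tfrac s3\big)\le e^{-s/4}.
\]
There are $\lfloor(T-1)/W\rfloor\ge T/W-1$ consecutive windows between times $1$ and $T$. Since $A^{(t)}\ge1$ is nondecreasing,
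\[
\E\big[1/A^{(T)}\big]\le e^{s/4}\exp\big(-sT/(36\thit)\big).
\]
The bound follows from \eqref{pathwise}, $4e^{s/4}<5$, and $36\sqrt8<102$.

\emph{Implementation.} The vector $X=A_uw_u+(A-A_u)x$ does not depend on $u$. Indeed, it is initially $0$. It is unchanged by the node update together with $A_v\to A_v^+$, and by the model update. Raising $A$ to $A^+$ adds $ax^+$ to it. Hence $w_u=x+(X-Ax)/A_u$ need not be stored.

Let $\Sigma_\pm=\sum_u\ell_uA_u^{\pm1}$. Then
\begin{align*}
\textstyle\sum_u\ell_uw_u&=\bar Lx+\Sigma_-(X-Ax),\\
\textstyle\sum_u\ell_u(A/A_u-1)&=A\Sigma_--\bar L,\\
N(A,\bA)&=(\mu+2\bar L)A-A^2\Sigma_--\Sigma_+.
\end{align*}
So the token carries $x$, $X$, $\sum_ub_u$, $A$, and $\Sigma_\pm$, and node $u$ stores $b_u$ and $A_u$. An iteration changes only the term $u=v$ in each of the three sums carried.
\end{proof}

\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:gap}]
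The first claim restates Theorem~\ref{thm:green}. The function $\psi=\Gamma(v,\cdot)$ has mean zero under $\pi$. By \eqref{reverse}, $(I-P^*)\psi$ has norm at most $\pi_{\min}^{-1/2}$ in $L^2(\pi)$. The operators $I-P$ and $I-P^*$ have the same singular values, and their kernels are the constants. Hence $\norm\psi_{L^2(\pi)}\le1/(\eta\sqrt{\pi_{\min}})$. It follows that $|\Gamma|\le1/(\eta\pi_{\min})$ and $\Var_p\psi\le K/(\eta^2\pi_{\min})$. With \eqref{hit} and $\eta\le2$, we get $\thit\le2/(\eta\pi_{\min})$. Since also $p_v/\pi_v\le K\le\sqrt{K/\pi_{\min}}$, we get $\tau\le(2/\eta)\sqrt{K/\pi_{\min}}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tori}]
Here $p=\pi$ is uniform and $Z$ is symmetric. By transitivity,
\[
\Var_p\Gamma(v,\cdot)=n(Z^2)(v,v)=\operatorname{tr}Z^2=\sum_{j\ge2}(1-\lambda_j)^{-2}.
\]
Likewise $\Gamma(u,u)=\operatorname{tr}Z$, which is at least $(n-1)/2$. Since $\Gamma$ is positive semidefinite, $|\Gamma|\le\operatorname{tr}Z$. Together with \eqref{hit} and $\Gamma(u,u)\le\thit$, this gives $\thit\asymp\operatorname{tr}Z$.

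For the simple walk on $\mathbb Z_m^D$, the Fourier mode $j\in(-m/2,m/2]^D$ has $1-\lambda\asymp\norm j^2/m^2$. Hence
\[
\thit\asymp m^2\sum_{i=1}^mi^{D-3},\qquad \tau^2\asymp m^4\sum_{i=1}^mi^{D-5},
\]
which gives the last column of Table~\ref{tab}. The MHLJ matrix is here a mixture of the first $r$ powers of the simple walk, with weight at least $1-p_J$ on the first. So each $1-\lambda$ is multiplied by a factor in $[1-p_J,r]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ring}]
All degrees are $3$, counting the self-loop. Let $u,u'$ be the two heavy nodes, so $p_u=p_{u'}\ge1/3$. Under $P_{IS}$, every ring edge $(v,v')$ has conductance $p_vP_{IS}(v,v')=1/(3(n-2+2H))\le1/(6H)$. With this normalization, the commute time equals the effective resistance \cite[Ch.~10]{levin}. Between $u$ and $u'$, this is at least $\frac n4\cdot6H$. By \eqref{commute}, some $v$ has $|\Gamma(v,u)-\Gamma(v,u')|\ge3nH/4$. Since $\Var_p\psi\ge p_up_{u'}(\psi(u)-\psi(u'))^2$ for every $\psi$, we obtain $\tau\ge nH/4$.

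Under MHLJ, the step from each node is symmetric and has length at most $r$. Each of the steps $\pm1$ has probability at least $\varepsilon_0=p_Jp_d/3$. Place the target at $0$ modulo $n$, and lift the walk to a martingale on $\mathbb Z$. Optional stopping for its square shows that it leaves $(0,n)$ in expected time at most $(n+r)^2/(2\varepsilon_0)$. It is then within distance $r$ of the target, which it reaches within $r$ further steps with probability at least $\varepsilon_0^r$. Repeating this trial gives $\thit=O(n^2)$.
\end{proof}

\end{document}
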